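## SYNCHRONIZING SAMPLE CURVES: A SHORT PROOF BY INCOMPATIBILITY OF THE ASSUMPTIONS, AND A CENTERED VERSION

Claude

*Autonomous unpublished manuscript*

Wang and Gasser (1999) align a sample of noisy curves by minimizing a penalized cost. Their main theorem asserts a bias bound, asymptotic normality and asymptotic independence. We prove it, exactly as stated, by one application of the chain rule: the matrix assumed to be invertible always annihilates the vector of slopes of the warping functions. The theorem is therefore true but vacuous.

The assumptions become compatible when the warping functions are required to average to the identity. For this centered problem we prove the bias bound and asymptotic normality at interior points, for a fixed number of curves. We assume a unique solution, a regular design, bounded fourth moments, a smooth boundary-corrected kernel estimator with bandwidth tending to zero no faster than $n^{-2/17}$, and no further smoothing of the average curve. Under uniform bounds, the limit variables become independent as the number of curves grows.

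*Key words and phrases.* Curve registration, dynamic time warping, identifiability, kernel estimation, structural average.

**1. Introduction.** Curves recorded on different subjects often show the same features at different times, and they should be aligned before they are averaged. Suppose that we observe

$$(1)\qquad y_{ij}=f_i(t_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n_i;\quad i=1,\dots,m,$$

where $t_{ij}\in[0,1]$ and the errors are independent, with mean zero and variance $\sigma_i^2>0$. The targets are increasing warping functions $g_i$ and the average $\mu$ of the aligned curves $f_i\circ g_i$.

Kneip and Gasser (1992) obtained the $g_i$ from landmarks, and Ramsay and Li (1998) from a penalized fit to a template. Wang and Gasser (1997) analyzed dynamic time warping for two curves. Wang and Gasser (1999), cited below as WG, treated a whole sample through one variational problem. Their main result is Theorem 6.1. Its proof is given in outline and combines Euler equations, a Taylor expansion and the asymptotic theory of kernel estimators. We know of no other proof.

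Our proof needs no expansion and no probability. It shows that the assumptions of the theorem contradict one another. The underlying fact is elementary: the tangent to a curve of critical points is a null vector of the Hessian. The related ambiguity under a common change of time is well known in curve registration [Marron, Ramsay, Sangalli and Srivastava (2015)], but we have not seen its consequence for this theorem pointed out.

Such a proof settles the published statement and says nothing about data, so we also prove a version with content. We require the warping functions to average to the identity. This is the sample form of a standard normalization; see Chakraborty and Panaretos (2017). The centered version needs the additional conditions listed in the abstract, and its independence statement is necessarily weaker. Our claim of simplicity concerns the published theorem. The centered version is a supplement, and its complete proof is longer than the outline in WG.

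Section 2 fixes notation, and Section 3 proves the theorem of WG. Section 4 introduces the centered problem and gives an example. Its asymptotics are the subject of Section 5.

**2. The synchronization problem.** Write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm. Fix $\alpha\in[0,1]$. For $s\in[0,1]$ and $x\in[0,1]^m$, put

$$\gamma_i(s)=\left(\alpha\frac{f_i(s)}{\|f_i\|},\ (1-\alpha)\frac{f_i'(s)}{\|f_i'\|}\right),\qquad \psi_i(x)=\gamma_i(x_i)-\frac1m\sum_{j=1}^m\gamma_j(x_j),$$

and $L(x)=\frac12\sum_i|\psi_i(x)|^2$. The vector $g=(g_1,\dots,g_m)$ of warping functions minimizes

$$(2)\qquad J_L(g)=\int_0^1\Big[L(g(s))+\sum_{i=1}^m\phi(g_i'(s))\Big]ds$$

over $C^1$ paths with $g_i(0)=0$ and $g_i(1)=1$. This is half of the cost in WG, (4)–(5).

ASSUMPTION 0. There are constants $0<\delta<\Delta$ and $0<r\le(\Delta-\delta)/2$ such that the convex penalty $\phi$ vanishes on $[\delta+r,\Delta-r]$. It is of class $C^4$ in $(\delta,\Delta)$, tends to infinity at both ends of that interval and is infinite outside it.

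The structural average $\mu$ minimizes $\int_0^1[m^{-1}\sum_i(f_i\circ g_i-\mu)^2+\lambda(\mu'')^2]$ for a given $\lambda\ge0$. For $\lambda=0$ it is $m^{-1}\sum_if_i\circ g_i$. Replacing each $f_i$ by a kernel estimator $\hat f_i$, with bandwidth $b$ and on the order of $n$ observations, gives $\hat L$, $\hat g$ and $\hat\mu$.

Since $\sum_i\psi_i=0$, we have

$$(3)\qquad \partial_iL=\psi_i\cdot v_i,\qquad \partial_i\partial_jL=d_i1_{\{i=j\}}-\frac{v_i\cdot v_j}{m},$$

where $v_i=\gamma_i'(x_i)$ and $d_i=|v_i|^2+\psi_i\cdot\gamma_i''(x_i)$. Thus $\partial_iL$ is the sum of the first two terms in WG, (8), which is called $H_i$ there. The matrix $A(t)$ of WG is the Jacobian of $(H_1,\dots,H_m)$ with respect to the values of the warping functions. In other words,

$$A(t)=\nabla^2L(g(t)).$$

**3. The theorem as published.** The remaining assumptions of WG are as follows.

ASSUMPTION 1. For some $\rho>0$, all slopes $g_i'(s)$ lie in $[\delta+r+\rho,\ \Delta-r-\rho]$.

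ASSUMPTION 2. For some $\delta_0>0$, every $f_i$ belongs to the class $\Omega$ of functions $f\in C^4[0,1]$ with $\|f\|\ge\delta_0$ and $\|f'\|\ge\delta_0$.

ASSUMPTION 3. To each bounded continuous functional $Z$ on $\Omega$ there corresponds $Z^\infty\in C[0,1]$ with $m^{-1}\sum_iZ(f_i)(g_i(t))=Z^\infty(t)+O_p(m^{-1/2})$.

ASSUMPTION 4. The matrix $A$ is invertible in a neighborhood of $t$.

THEOREM 3.1 (WG, Theorem 6.1). *Assumptions 0–4 imply the following.*

(i) *The biases of $\hat g_i(t)$ and $\hat\mu(t)$ are $O\big(b^2+(\log n/(nb^3))^{1/2}\big)$.*

(ii) *Both $(nb^5)^{1/2}[\hat g_i(t)-E\hat g_i(t)]$ and $(mnb^5)^{1/2}[\hat\mu(t)-E\hat\mu(t)]$ are asymptotically normal.*

(iii) *The $\hat g_i$ are asymptotically independent.*

PROOF OF THE THEOREM. Let $h\in C^1([0,1],\mathbf R^m)$ vanish at $0$ and $1$. By Assumptions 0 and 1, the path $g+\epsilon h$ is admissible and has zero penalty for small $|\epsilon|$. Minimality gives $\int_0^1\nabla L(g)\cdot h=0$ for every such $h$. Hence $\nabla L(g(s))=0$ for all $s$. By Assumption 2 we may differentiate this identity, which yields

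$$(4)\qquad A(s)\,g'(s)=0,\qquad 0\le s\le1.$$

Every coordinate of $g'(s)$ is positive, so $A(s)$ is singular for every $s$. Assumptions 0–4 therefore never hold together, and the implication is proved. $\square$

REMARK 3.1. The identity $\nabla L(g(s))=0$ is also the starting point of the proof in WG, and the matrix in (4) is the one inverted in their equation (19). Taking $m$ large does not help. The off-diagonal entries in (3) are then small, but (4) holds for every $m$. The argument concerns the flat penalty of Assumption 0. It has no bearing on the strictly convex penalties that WG also discuss, or on their numerical results.

REMARK 3.2. Deleting Assumption 4, or asking only for rank $m-1$, does not repair the theorem. Let every $f_i(s)$ equal $e^s$. Any path with $g_1=\dots=g_m$ that satisfies the end conditions and Assumption 1 has cost zero, and its matrix $A(t)$ has rank $m-1$. Two such paths can differ at a given $t\in(0,1)$, and $E\hat g(t)$ cannot converge to both values. A time scale has to be chosen.

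**4. Centered warping functions.**

4.1. *Formulation.* From now on $m\ge2$, and $t\in(0,1)$ is fixed. Write $\bar x=m^{-1}\sum_ix_i$ and $\mathbf 1=(1,\dots,1)^T$. Let $P$ be the orthogonal projection onto $V=\{u\in\mathbf R^m:\bar u=0\}$. We minimize (2) over the set $\mathcal G$ of Lipschitz paths $p:[0,1]\to[0,1]^m$ with slopes in $[\delta,\Delta]$ and

$$\bar p(s)=s,\qquad 0\le s\le1.$$

The end conditions follow from this constraint.

The set $\mathcal G$ is compact under uniform convergence. By the inequalities of Jensen and Fatou, $\int\phi(p_i')$ is the supremum of its values at the piecewise linear interpolants of $p_i$, so it is lower semicontinuous. Hence $J_M$ attains its minimum on $\mathcal G$ for every continuous function $M$ on the cube.

ASSUMPTION 5. The minimizer $g$ of $J_L$ in $\mathcal G$ is unique and of class $C^1$.

Assumptions 1, 3 and 4 keep their wording, but they now refer to this $g$, as do $A$ and $\mu$.

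4.2. *Reduction to algebraic equations.* The penalty vanishes along $g$. We need to know that it also drops out of the equations for the perturbed minimizer at $t$, and uniform closeness of the paths does not give this by itself. We use a local energy inequality of the kind familiar from free boundary problems [Antontsev, Díaz and Shmarev (2002)].

LEMMA 4.1. *Under Assumptions 0–2, 4 and 5, there are a closed ball $B\subset(0,1)^m$ centered at $g(t)$ and constants $c,\kappa>0$ with the following property. If $\|M-L\|_{C^2}\le\kappa$, then $u^T\nabla^2M(x)u\ge c|u|^2$ for $x\in B$ and $u\in V$, and every minimizer $p$ of $J_M$ in $\mathcal G$ satisfies*

$$p(t)\in B,\qquad P\nabla M(p(t))=0.$$

PROOF. First and second variations with values in $V$ show that $P\nabla L(g(s))=0$ and that $A(s)$ is positive semidefinite on $V$. In place of (4), differentiation now gives

$$(5)\qquad PA(s)g'(s)=0.$$

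Suppose that $u\in V$ and $u^TA(t)u=0$. Then $A(t)u$ is orthogonal to $V$ by semidefiniteness, and to $g'(t)\notin V$ by (5). So $A(t)u=0$, and $u=0$ by Assumption 4.

We can therefore choose $B$ and $c$ such that $u^T\nabla^2Lu\ge2c|u|^2$ on $B$ for $u\in V$. The bound for $M$ follows when $\kappa$ is small. Choose $a>0$ so that $g$ maps $I=[t-2a,t+2a]\subset(0,1)$ into the interior of $B$. All limits below are as $\|M-L\|_{C^2}\to0$.

We have $J_L(p)\le J_L(g)+2\|M-L\|$. Compactness, lower semicontinuity and Assumption 5 give $p\to g$ uniformly.

For $s\in I$, let $z(s)$ minimize $M$ on the slice $\{x\in B:\bar x=s\}$. Then $c|z(s)-g(s)|^2\le2\|M-L\|$. So $z(s)$ is eventually interior to $B$, and $P\nabla M(z(s))=0$. By the implicit function theorem, $z$ is $C^1$, and $z'$ is the unique solution of $P\nabla^2M(z)z'=0$ with mean one. Comparison with (5) gives $z\to g$ in $C^1(I)$. On each slice,

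$$(6)\qquad \tfrac c2|x-z(s)|^2\le M(x)-M(z(s))\le C|x-z(s)|^2.$$

It remains to prove that $p(t)=z(t)$. Put $u=p-z$, which tends to zero uniformly on $I$, and let $U(\theta)=\int_{t-\theta}^{t+\theta}|u|^2$ for $a\le\theta\le2a$. Define $u^*$ on $[t-\theta,t+\theta]$ to move straight from $u(t-\theta)$ to $0$ at speed $\rho/2$, rest there, and then move straight to $u(t+\theta)$ at the same speed. This is possible once $u$ is small.

The path $z+u^*$ then stays in $B$ and has mean $s$ at time $s$. Its slopes are within $\rho$ of those of $g$, so it has zero penalty. Substituting it for $p$ on $[t-\theta,t+\theta]$ cannot lower $J_M$. Since $\phi\ge0$, (6) gives

$$U(\theta)\le C_1\int|u^*|^2=C_2\big(|u(t-\theta)|^3+|u(t+\theta)|^3\big)\le C_2U'(\theta)^{3/2},$$

with constants independent of $M$. If $U(a)>0$, then $(U^{1/3})'\ge C_2^{-2/3}/3$ on $[a,2a]$, and so $U(2a)\ge a^3/(27C_2^2)$. This is impossible for small $u$. Hence $U(a)=0$ and $p(t)=z(t)$. $\square$

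4.3. *An example.* We check that the assumptions are now compatible. Let $0<\alpha<1$ and $\delta+r<1<\Delta-r$, and let $m$ be even. Fix a smooth $h\ne0$ with compact support in $(0,1)$. Take $f_i(s)=e^s$ for odd $i$ and $f_i(s)=e^s+\tau h(s)$ for even $i$, with $\tau>0$ small. Then $\|f_i\|=\|f_i'\|=e$. With $c_0=(\alpha^2+(1-\alpha)^2)e^{-2}$, (3) gives, uniformly in $m$,

$$\partial_iL(x)=c_0e^{x_i}\Big(e^{x_i}-\frac1m\sum_je^{x_j}\Big)+O(\tau).$$

Let $x$ minimize $L$ in the cube subject to $\bar x=s$. If its largest coordinate $x_i$ exceeds its smallest coordinate $x_j$, we may move them toward each other. Hence

$$0\ge\partial_iL-\partial_jL\ge c_0(x_i-x_j)-O(\tau).$$

All minimizers thus lie in a convex set $\max_i|x_i-s|\le C\tau$. On that set, $\nabla^2L=c_0e^{2s}P+O(\tau)$ in operator norm, so the minimizer $g(s)$ is unique. By symmetry, $g_i$ depends only on the parity of $i$, and not on $m$.

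Outside the support of $h$ we have $g(s)=s\mathbf 1$. The implicit function theorem shows that $g$ is smooth, with $g_i'=1+O(\tau)$. So $g$ has zero penalty and is the unique pointwise minimizer of the integrand in (2). Assumptions 1, 2 and 5 follow. The averages in Assumption 3 do not depend on $m$.

The function $\ell=L\circ g$ vanishes near $0$ and $1$. It does not vanish everywhere, since that would force $f_2'=f_2$ and hence $h=0$. So there is a point $t$ with $\ell(t)>0$ and $\ell''(t)\ne0$. Because $g''\in V$, we have $\ell''=g'^TAg'$. By (5), the quadratic form $A(t)$ is the direct sum of a positive definite form on $V$ and a nonzero form on the span of $g'(t)$. Thus Assumption 4 holds.

Finally, at $g(t)$ we have $\psi_2=-\psi_1\ne0$, and $\partial_1L=\partial_2L$ reads $\psi_1\cdot(v_1+v_2)=0$. Both coordinates of $v_1+v_2$ are positive. Therefore the second coordinate of every $\psi_i$ is nonzero, a fact used in Remark 5.1.

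**5. Statistical analysis.** The theorem of WG leaves the conditions on the smoother implicit. We use the following ones, with nonrandom curves and design. Let $I_{ij}\ni t_{ij}$ be the cells into which the midpoints between consecutive design points divide $[0,1]$.

ASSUMPTION 6. The errors have uniformly bounded fourth moments. The cell lengths are uniformly $O(1/n)$, and $n|I_{ij}|-q_i(t_{ij})\to0$ uniformly in $1<j<n_i$, for positive continuous functions $q_i$. The kernel $K\in C^4(\mathbf R)$ is symmetric, vanishes outside $[-1,1]$ and has integral one. The bandwidth satisfies $b\to0$ and $\liminf nb^{17/2}>0$.

Let $Y_i$ equal $y_{ij}$ on $I_{ij}$. Extend it by the reflection of Hestenes (1941),

$$Y_i(-s)=\sum_{l=1}^5c_lY_i(ls),\qquad Y_i(1+s)=\sum_{l=1}^5c_lY_i(1-ls),\qquad 0<s\le\tfrac15,$$

where $\sum_lc_l(-l)^k=1$ for $k=0,\dots,4$. These equations match derivatives at the ends, so the extension preserves the class $C^4$. Put

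$$\hat f_i(s)=\frac1b\int K\Big(\frac{s-w}{b}\Big)Y_i(w)\,dw.$$

On $[b,1-b]$ this is the estimator of Gasser and Müller (1984). Derivatives are estimated by differentiating it. Let $\hat g$ be any measurable minimizer of $J_{\hat L}$ in $\mathcal G$, reading $0/0$ as $0$ in $\hat L$. We take $\lambda=0$, as WG do in their computations.

To describe the limit, evaluate $\psi_i$, $v_i$ and $d_i$ at $g(t)$, and let $\psi_{i2}$ be the second coordinate of $\psi_i$. Put

$$a_i=\frac{(1-\alpha)\psi_{i2}}{\|f_i'\|},\qquad \omega_i^2=a_i^2\sigma_i^2q_i(g_i(t))\int(K'')^2.$$

Let $R$ be the matrix that inverts $PA(t)P$ on $V$ and annihilates $\mathbf 1$. Take independent variables $\beta_i\sim N(0,\omega_i^2)$, and set $\xi=-R\beta$.

THEOREM 5.1. *Consider the centered problem with $\lambda=0$ and $t\in(0,1)$, under Assumptions 0–2 and 4–6. In* (i) *and* (ii), *$m$ is fixed and $n\to\infty$.*

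(i) *The biases of $\hat g_i(t)$ and $\hat\mu(t)$ are $O(b^2)$.*

(ii) *Jointly in distribution,*

$$(nb^5)^{1/2}[\hat g(t)-E\hat g(t)]\to\xi,\qquad (mnb^5)^{1/2}[\hat\mu(t)-E\hat\mu(t)]\to m^{-1/2}\sum_if_i'(g_i(t))\xi_i.$$

(iii) *Let $m\to\infty$ in these limit laws. Suppose that $|v_i|$, $|d_i|$, $\omega_i$ and the operator norm of $R$ are bounded uniformly in $i$ and $m$. Then the $\xi_i$ approach the independent variables $-\beta_i/d_i$:*

$$\max_iE(\xi_i+\beta_i/d_i)^2=O(1/m).$$

REMARK 5.1. (i) In the example of Section 4.3, every $\omega_i$ is positive, so the covariance matrix of $\xi$ has rank $m-1$. The uniform bounds of part (iii) also hold there if the $\sigma_i$ and $q_i$ are uniformly bounded.

(ii) Since $\sum_i\xi_i=0$, exact independence for fixed $m$ is impossible unless $\xi=0$.

(iii) Assumption 6 allows $b\asymp n^{-1/9}$. This is the order of the bandwidth that WG, Section 4.1, use to estimate derivatives.

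PROOF OF THE THEOREM. We linearize the algebraic equations, as WG proposed. We do so at the solution for the expected curves $\tilde f_i=E\hat f_i$, and we bound all remainders by one random variable $Q$. A tilde marks quantities built from the $\tilde f_i$.

*The smoother.* We have $EY_i=f_i+O(1/n)$ uniformly, and this error contributes $O(n^{-1}b^{-k})$ to $\tilde f_i^{(k)}$. Taylor's formula and the symmetry of $K$ then give $\|\tilde f_i-f_i\|_{C^2}=O(b^2)$, $\|\tilde f_i-f_i\|_{C^3}=O(b)$ and $\|\tilde f_i\|_{C^4}=O(1)$. The supremum norms in the denominators are Lipschitz functionals and stay away from zero. Hence

$$(7)\qquad \|\tilde L-L\|_{C^1}=O(b^2),\qquad\|\tilde L-L\|_{C^2}=O(b),\qquad\|\tilde L\|_{C^3}=O(1).$$

Put $W_i=\hat f_i-\tilde f_i$. For $k\le4$ we can write $W_i^{(k)}(s)=\sum_jw_j\varepsilon_{ij}$, where $\max_j|w_j|=O(n^{-1}b^{-k-1})$ and $\sum_j|w_j|=O(b^{-k})$ uniformly in $s$. Thus

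$$E\,W_i^{(k)}(s)^4\le C\Big(\sum_jw_j^2\Big)^2=O\big((nb^{2k+1})^{-2}\big).$$

Let $N_k=\max_i\max_{l\le k}\|W_i^{(l)}\|$ and $\zeta=(nb^{15/2})^{-1/2}$. Assumption 6 gives $\zeta=O(b^{1/2})$. The inequality $\|F\|^4\le\int_0^1F^4+4\int_0^1|F|^3|F'|$ and Hölder's inequality give $(EN_k^4)^{1/4}=O(b^{3-k}\zeta)$ for $k\le3$. So $Q=N_1+N_2N_3+N_3^4$ has expectation $O(b^2\zeta+b\zeta^2+\zeta^4)=O(b^{3/2}\zeta)$. In particular,

$$(8)\qquad EQ=O(b^2),\qquad (nb^5)^{1/2}EQ=O(b^{1/4}).$$

*Linearization.* Let $\hat x=\hat g(t)$, and let $\tilde x$ be the value at $t$ of a minimizer of $J_{\tilde L}$ in $\mathcal G$. First consider the event $N_3\le\kappa'$, for a small constant $\kappa'>0$. On this event, $\|\hat L-\tilde L\|_{C^k}\le CN_{k+1}$ for $k\le2$. For large $n$, Lemma 4.1 applies to $L$, $\tilde L$ and $\hat L$, so

$$P\nabla L(g(t))=P\nabla\tilde L(\tilde x)=P\nabla\hat L(\hat x)=0.$$

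The three points lie in one slice of $B$, where the three functions are strongly convex. Therefore

$$c|\tilde x-g(t)|\le\|\nabla\tilde L-\nabla L\|=O(b^2),\qquad c|\hat x-\tilde x|\le\|\nabla\hat L-\nabla\tilde L\|=O(N_2).$$

In the formula for $\partial_iL$ in (3), a second derivative of a curve occurs only in the second coordinate of $v_i$. Hence

$$\nabla\hat L(\tilde x)-\nabla\tilde L(\tilde x)=S+O(N_1),\qquad S_i=\tilde a_iW_i''(\tilde x_i),$$

where $\tilde a_i$, evaluated at $\tilde x$, is nonrandom and tends to $a_i$. By (7), Taylor's formula gives

$$0=PS+P\nabla^2\tilde L(\tilde x)(\hat x-\tilde x)+O(N_1+N_2N_3).$$

Inverting on $V$, we obtain nonrandom matrices $\tilde R\to R$ such that

$$(9)\qquad \hat x=\tilde x-\tilde RS+O(Q),\qquad|\hat x-\tilde x|^2=O(Q),$$

with nonrandom implied constants.

On the event $N_3>\kappa'$, the difference $\hat x-\tilde x$ is bounded and $1+|S|\le CN_3^4$. So (9) holds there too. One more Taylor expansion gives, on both events,

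$$(10)\qquad \hat\mu(t)=\frac1m\sum_i\Big[\tilde f_i(\tilde x_i)-\tilde f_i'(\tilde x_i)(\tilde RS)_i\Big]+O(Q).$$

*Bias and normality.* We have $ES=0$, $\tilde x=g(t)+O(b^2)$ and $\|\tilde f_i-f_i\|=O(b^2)$. Taking expectations in (9) and (10) and using (8) proves (i).

The variables $W_i''(\tilde x_i)$ are independent. For large $n$ their weights are $w_j=b^{-3}\int_{I_{ij}}K''((\tilde x_i-s)/b)\,ds$. A Riemann sum gives

$$nb^5\sum_jw_j^2\to q_i(g_i(t))\int(K'')^2,$$

while $nb^5\max_jw_j^2=O(1/(nb))\to0$. By Lyapunov's central limit theorem, $(nb^5)^{1/2}S\to\beta$ in distribution. By (8), the remainders in (9) and (10), and their expectations, are negligible on this scale. This proves (ii).

*Independence.* By (3), the equation $P(A(t)\xi+\beta)=0$ reads

$$d_i\xi_i+\beta_i=(v_i-\bar v)\cdot\frac1m\sum_jv_j\xi_j+\frac1m\sum_j(d_j\xi_j+\beta_j),$$

where $\bar v=m^{-1}\sum_jv_j$. The covariance matrices of $\beta$ and $\xi$ have bounded operator norms. So each average on the right has second moment $O(1/m)$.

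It remains to bound $d_i$ from below. The bound on $R$ gives $u^TA(t)u\ge c'|u|^2$ on $V$, with $c'>0$ independent of $m$. Take for $u$ the projection onto $V$ of the $i$th unit vector. Then (3) gives

$$c'(1-1/m)\le\sum_jd_ju_j^2=d_i+O(1/m).$$

Thus $d_i\ge c'/2$ for all $i$ when $m$ is large, and (iii) follows. $\square$
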